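# THE PRICE OF INTEGER STAKES UNDER THE AVERAGE-VALUE-AT-RISK CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler plays a favourable game $N$ times. The game has finitely many outcomes, the worst of which is the loss of the stake. She may stake only whole chips, and she maximizes the mean of the worst fraction $1-\tau$ of her final capital. For fixed initial capital $x\ge1$ and fixed $\tau\in(0,1)$ we determine the optimal value up to a constant factor. Let $h(x)$ be the largest probability with which she can keep betting forever. If $\tau\ge h(x)$, the value is bounded in $N$. If $\tau<h(x)$, it is of the order of $N^{-g/(2\gamma\mu)}$ times the value for divisible stakes at the higher level $\tau/h(x)$. Here $g$ is the Kelly growth rate, $\gamma$ the Lundberg exponent and $\mu$ the mean gain per chip. In this case the ruin probability of every optimal policy tends to $1-\tau$.

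**Key words:** Markov Decision Problem, Average-Value-at-Risk, Kelly criterion, Integer stakes, Ruin probability.

**AMS subject classifications:** 90C40, 60G40, 91A60.

## 1. Introduction

Favourable games with a deadline have mostly been studied with infinitely divisible money. Kelly (1956) found the fraction of capital which maximizes the growth rate. Breiman (1961), Kulldorff (1993) and Browne (1999) maximized the probability of reaching a goal in a given time. In a complete market such problems reduce to the Neyman–Pearson lemma, see Föllmer & Leukert (1999). Their long-horizon behaviour can then be read off from the expansion of Strassen (1962). Bäuerle & Mundt (2009) treat the Average-Value-at-Risk ($AVaR_\tau$) in a binomial market. More recently, Long (2026) obtained first-order asymptotics for optimal quantiles of the final capital, and Taga et al. (2026) gave conditions under which a deadline makes it profitable to depart from the Kelly fraction.

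Less is known when stakes are integers, because the gambler can then neither scale down her bets nor replicate a payoff. Without a deadline, staking one chip at a time is optimal for reaching a goal in superfair red-and-black (Ross 1974). Ferguson (1965) studies the minimization of ruin probabilities. Integer-valued betting also appears in algorithmic randomness, see Bienvenu et al. (2010).

The two works closest to ours treat the deadline numerically. Ekhad & Zeilberger (2011) compute goal probabilities by dynamic programming. Bäuerle & Ott (2011) illustrate their theory of $AVaR_\tau$-optimal control with five rounds of red-and-black with integer stakes. They observe that ruin becomes less likely as $\tau$ grows and that the gambler finally refuses to bet.

Here we ask how much the integer restriction costs this gambler. We allow any favourable game with finitely many outcomes whose worst outcome is the loss of the stake. Let $V_N$ be the optimal mean of the worst fraction $1-\tau$ of the final capital. For fixed $x\ge1$ and $\tau<h(x)$ we prove

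$$\log V_N=Ng-\sigma\sqrt N\,\Phi^{-1}\Big(\frac{\tau}{h(x)}\Big)-\frac12\Big(1-\rho^2+\frac{g}{\gamma\mu}\Big)\log N+O(1).\tag{1.1}$$

The constants are defined in Section 2, and $\rho^2=1$ for red-and-black. For $\tau\ge h(x)$ the value stays bounded. The integer restriction enters (1.1) through the survival probability $h(x)$ and through the exponent $g/(\gamma\mu)$. I am not aware of an earlier expansion of this kind for integer stakes, even for red-and-black. The bounded term is not identified here.

The exponent has a simple explanation. An additional ruin probability of $N^{-1/2}$ changes $V_N$ by a constant factor. So the gambler needs a reserve $L$ with $e^{-\gamma L}\approx N^{-1/2}$ before she raises her stakes. Collecting it chip by chip takes $L/\mu$ rounds, and each of these rounds forgoes growth $g$. The main work is to show that no policy does better.

Section 2 introduces the model and the minimal ruin probability. Section 3 supplies an auxiliary estimate for divisible stakes. In Section 4 we approximate the value function of the inner problem with integer stakes, uniformly in the capital. Section 5 proves (1.1) and describes the optimal policies. Section 6 returns to the example of Bäuerle & Ott (2011).

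## 2. A Casino Game with Integer Stakes

Let $Z_1,Z_2,\dots$ be independent copies of a random variable $Z$, the gain per chip staked. Throughout we impose the following condition.

**Assumption (G):**

(i) $Z$ takes finitely many real values, all in an interval $[-1,b]$.

(ii) $q:=\mathbb P(Z=-1)>0$ and $\mu:=\mathbb EZ>0$.

The capital starts at $X_0=x\ge0$ and evolves by $X_{k+1}=X_k+A_kZ_{k+1}$. A *policy* $\pi$ chooses the stake $A_k\in\mathbb N_0$, $A_k\le X_k$, as a function of $Z_1,\dots,Z_k$. The gambler is *ruined* when her capital is less than $1$.

The *Kelly fraction* $f\in(0,1)$ is the maximizer of $t\mapsto\mathbb E\log(1+tZ)$. We put

$$g:=\mathbb E\log(1+fZ),\qquad Y:=\log(1+fZ)-g,\qquad W:=\frac{Z}{1+fZ}.$$

Then $g>0$ and $\mathbb EW=0$. Let $\sigma^2:=\mathbb EY^2$, and let $\rho$ be the correlation of $Y$ and $W$. The *Lundberg exponent* $\gamma>0$ solves $\mathbb Ee^{-\gamma Z}=1$, and we write $r:=e^{-\gamma}$. By strict convexity,

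$$\mathbb Er^{tZ}\le1\ \ (0\le t\le1),\qquad \mathbb Er^{tZ}>1\ \ (t>1),\qquad \mu':=-\mathbb E[Zr^Z]>0.\tag{2.1}$$

The standard normal distribution function and density are $\Phi$ and $\varphi$. Until the end of Section 4, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the law of $Z$, unless stated otherwise.

**Definition 2.1.** For $\tau\in(0,1)$ the *value* of the game is

$$V_N(x,\tau):=-\min_\pi AVaR^\pi_\tau(-X_N\mid X_0=x).$$

There are only finitely many policies for given $x$ and $N$, so the minimum exists. For $s>0$ define the inner problem and the goal probability by

$$J_n(x,s):=\max_\pi\mathbb E^\pi_x\min\{X_n/s,1\},\qquad Q_n(x,s):=\max_\pi\mathbb P_x^\pi(X_n\ge s).$$

We have $Q_n\le J_n$. Both functions are non-decreasing in $n$ and $x$ and non-increasing in $s$. The Bellman equation is

$$J_{n+1}(x,s)=\max_{a\in\mathbb N_0,\,a\le x}\mathbb EJ_n(x+aZ,s).\tag{2.2}$$

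Rockafellar & Uryasev (2002) show that $AVaR_\tau(\xi)=\min_{t}\{t+\mathbb E(\xi-t)^+/(1-\tau)\}$ for integrable $\xi$. Interchanging the two minimizations, as in Bäuerle & Ott (2011), gives for $x>0$

$$(1-\tau)V_N(x,\tau)=\max_{s>0}\ s\,\big(J_N(x,s)-\tau\big).\tag{2.3}$$

Every $AVaR_\tau$-optimal policy attains $J_N(x,s^*)$ for some maximizer $s^*$ of (2.3). We write $\bar V_N,\bar J_n,\bar Q_n$ for the corresponding suprema when all real stakes in $[0,X_k]$ are allowed.

Call a policy *persistent* if it stakes at least one chip in every round before ruin. Let $R(x)$ be the infimum of the probability of eventual ruin over persistent policies, and put

$$h(x):=1-R(x).$$

Thus $R=1$ on $[0,1)$. The value of a total cost problem with non-negative costs satisfies the Bellman equation (Strauch 1966), so

$$R(x)=\min_{a\in\mathbb N,\,a\le x}\mathbb ER(x+aZ),\qquad x\ge1.\tag{2.4}$$

In particular, $h(X_k)$ is a supermartingale under every policy. The next lemma measures how much is lost by staking more than one chip.

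**Lemma 2.2.**

a) *$R$ is non-increasing and $r^x\le R(x)\le r^{x-1}$. Moreover $0<h(x)<1$ for $x\geq1$. If $Z$ and $x$ are integer-valued, then $R(x)=r^x$.*

b) *There are $x_0\ge2$ and $c>0$ such that for all $x\ge x_0$ and all integers $2\le a\le x$*
$$\mathbb ER(x+aZ)-R(x)\ge c\,r^{x-a}.$$
*If $Z$ is integer-valued, this also holds for all integers $x<x_0$.*

*Proof.* a) A richer gambler can copy a poorer one, which gives monotonicity.

With unit stakes $r^{X_k}$ is a martingale. At ruin it exceeds $r$, and in the integer case it equals $1$. This gives the upper bounds on $R$. One win from $x\ge1$ leads to a capital larger than $1$, so $h(x)>0$.

Under any persistent policy $r^{X_k}$ is a bounded submartingale by (2.1), so it converges. If ruin does not occur, the capital drops by at least $1$ infinitely often, and hence the limit is $0$. Therefore the ruin probability is at least $r^x$.

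b) Let $\mathbb G$ be the closure of the set of finite sums of values of $Z$. Since $Z$ takes both signs, $\mathbb G$ is a group. Either $\mathbb G=\mathbb R$, or $\mathbb G=d\mathbb Z$ with $1/d\in\mathbb N$. In the second case $R$ is constant on the intervals $[jd,(j+1)d)$.

We first show that $\eta(x):=r^{-x}R(x)\in[1,1/r]$ converges as $x\to\infty$ in $\mathbb G$. We use the Cramér–Lundberg change of measure $\tilde{\mathbb P}(Z=z)=r^z\mathbb P(Z=z)$, under which the random walk with steps $Z$ has drift $-\mu'$. By (2.4), $\eta(x)\le\tilde{\mathbb E}\eta(x+Z)$ for $x\ge1$.

Let $M$ be the upper limit of $\eta$ along $\mathbb G$. Suppose that $\eta(y_j)\le M-2\varepsilon$ for some $\varepsilon>0$ and points $y_j\to\infty$ in $\mathbb G$. Since $\eta(y+u)\le r^{-u}\eta(y)$ for $u\ge0$, there is a $\delta>0$ with $\eta\le M-\varepsilon$ on every $[y_j,y_j+\delta]$. By compactness there is a $k$ such that each point of $\mathbb G\cap[0,1]$ can be moved into $[0,\delta]$ by adding at most $k$ values of $Z$.

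Take $y_j\ge k+1$ and start the tilted walk at $x\in\mathbb G$, $x\ge y_j$. Its steps are at least $-1$, so it enters $[y_j,y_j+1]$ almost surely. From then on, run it until it lies in $[y_j,y_j+\delta]$, but for at most $k$ further steps. It ends in this interval with probability at least some $c_0>0$ which depends neither on $x$ nor on $j$. Optional stopping gives

$$\eta(x)\le c_0(M-\varepsilon)+(1-c_0)\sup\{\eta(v):v\in\mathbb G,\ v\ge y_j-k\}.$$

Letting $x\to\infty$ and then $j\to\infty$ yields $M\le M-c_0\varepsilon$, a contradiction. So $\eta$ converges along $\mathbb G$.

It follows that, for every fixed $a\ge2$, the ratio $\mathbb ER(x+aZ)/R(x)$ tends to $\mathbb Er^{aZ}>1$ as $x\to\infty$ in $\mathbb R$. In the integer case the ratio equals this limit. This proves the claim for any finite set of stakes. For all $a$ above a constant, part a) gives

$$\mathbb ER(x+aZ)-R(x)\ge qr^{x-a}-r^{x-1}\ge\tfrac q2r^{x-a}.\qquad\square$$

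**Lemma 2.3.** *Let $M\ge2$ and $1\le x<M$. Under a persistent policy, the exit time $T$ of the capital from $[1,M)$ satisfies*
$$\mu\,\mathbb ET\le\mathbb EX_T-x,\qquad \mathbb P(T>t)\le2e^{-ct/M}.$$

*Proof.* Up to time $T$, the process $X_k-\mu k$ is a submartingale and $X_k\le(1+b)M$. This gives the first claim and $\mathbb ET\le(1+b)M/\mu$. The same bound applies after every history. Hence each block of $\lceil2(1+b)M/\mu\rceil$ rounds produces an exit with conditional probability at least $1/2$. $\square$

## 3. Solution of the Inner Problem with Divisible Stakes

The estimate of this section serves as a tool. When $Z$ takes two values it corresponds to the classical Neyman–Pearson asymptotics mentioned in the introduction. To cover all games in Assumption (G) we use a Berry–Esseen bound for a weakly controlled random walk, proved by Lindeberg's replacement method.

**Lemma 3.1.** *Let $(Y_k,H_k)$ be independent copies of any bounded pair $(Y,H)$ with*
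$$\mathbb EY=\mathbb EH=0,\qquad \mathbb EY^2=\sigma^2>0,\qquad \mathbb E[YH]=\mathbb EH^2=\kappa\sigma^2.$$
*Let $\bar\theta>0$ satisfy $\bar\theta|H|\le1/2$. There are measurable functions $\theta_m:\mathbb R\to[-\bar\theta,\bar\theta]$, $m\geq 0$, such that for all $n\ge1$ and $y\in\mathbb R$ the chain*
$$\xi_0=y,\qquad \xi_{k+1}=\xi_k+Y_{k+1}+\log\big(1+\theta_{n-k-1}(\xi_k)H_{k+1}\big)$$
*satisfies*
$$\Big|\mathbb P(\xi_n\ge0)-\Phi\Big(\frac{y+\frac\kappa2\log n}{\sigma\sqrt n}\Big)\Big|\le\frac C{\sqrt n}.$$
*Here $C$ depends only on $\bar\theta$ and the law of $(Y,H)$.*

*Proof.* For $t\ge1$ put $u=u_t(y):=(y+\frac\kappa2\log t)/(\sigma\sqrt t)$. Choose $m_0\ge1$ with $m_0^{-2/5}\le\sigma\bar\theta$. Set

$$\theta_m(y):=-\frac{u_m(y)}{\sigma\sqrt m}\quad\text{if } m\ge m_0\text{ and }|u_m(y)|\le m^{1/10},$$

and $\theta_m(y):=0$ otherwise. With $\theta=\theta_m(y)=O(m^{-2/5})$, the increment $I:=Y+\log(1+\theta H)$ is bounded and satisfies

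$$\mathbb EI=-\tfrac12\kappa\sigma^2\theta^2+O(|\theta|^3),\quad \mathbb EI^2=\sigma^2+2\kappa\sigma^2\theta+O(\theta^2),\quad \mathbb EI^3=\mathbb EY^3+O(|\theta|).\tag{3.1}$$

Write $P_mF(y):=\mathbb EF(y+I)$. The functions $F_n(y):=\mathbb P(\xi_n\ge0)$ satisfy $F_{n+1}=P_nF_n$.

*Step 1: a weight function.* Let $\Lambda_0(y):=1/(1+y^2)$ and $\Lambda_t(y):=\mathbb E\Lambda_0(y+\sigma\sqrt t\,\Gamma)$, where $\Gamma$ is standard normal. For $t\ge1$ and $v:=y/(\sigma\sqrt t)$ we have

$$\Lambda_t(y)\le\frac C{\sqrt t},\qquad \Lambda_t(y)\ge\frac c{t(1+v^2)},\qquad \Lambda_t(y)\ge\frac{c\,e^{-v^2}}{\sqrt t}.$$

The lower bounds come from the events $|\Gamma|\le1$ and $|y+\sigma\sqrt t\,\Gamma|\le1$. Their geometric mean with weights $5/6$ and $1/6$ gives

$$\Lambda_t(y)\ge c\,t^{-11/12}e^{-v^2/5}.\tag{3.2}$$

We also claim that

$$|\Lambda_t^{(j)}|\le Ct^{-2j/5}\Lambda_t,\qquad j=1,\dots,4.\tag{3.3}$$

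For $|y|\le t$, write $\Lambda_t^{(j)}(y)=(\sigma\sqrt t)^{-j}\mathbb E[\Lambda_0(y+\sigma\sqrt t\,\Gamma)\mathrm{He}_j(\Gamma)]$ with the Hermite polynomial $\mathrm{He}_j$. The event $|\Gamma|\le t^{1/10}$ contributes at most $Ct^{j/10}\Lambda_t(y)$ to the expectation. Its complement contributes at most $Ct^{-2}\le C\Lambda_t(y)$. For $|y|>t$, differentiate $\Lambda_0$ instead and split at $\sigma\sqrt t|\Gamma|=|y|/2$. This gives $|\Lambda_t^{(j)}(y)|\le C|y|^{-2-j}\le Ct^{-j}\Lambda_t(y)$, and (3.3) follows.

By (3.3) and the heat equation $\partial_t\Lambda_t=\frac{\sigma^2}2\Lambda_t''$, bounded changes of $t$ and $y$ alter $\Lambda_t(y)$ by a bounded factor. Taylor's formula and (3.1) show that both $P_m\Lambda_m$ and $\Lambda_{m+1}$ equal $\Lambda_m+\frac{\sigma^2}2\Lambda_m''+O(m^{-6/5}\Lambda_m)$. Hence

$$P_m\Lambda_m\le(1+Cm^{-6/5})\Lambda_{m+1}.\tag{3.4}$$

*Step 2: an approximate solution.* Let

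$$G_t(y):=\Phi(u)+\chi\, t^{-1/2}(u^2-1)\varphi(u),\qquad \chi:=\frac\kappa{2\sigma}+\frac{\mathbb EY^3}{6\sigma^3}.$$

Each derivative in $y$ gains a factor $t^{-1/2}$ and each derivative in $t$ a factor $t^{-1}$, up to polynomials in $u$. At $t=m$, Taylor's formula and (3.1) give, with errors $O(m^{-2}e^{-v^2/5})$,

$$G_{m+1}\approx G_m+\frac{\sigma^2}2G_m''+\frac{\varphi(u)}{m^{3/2}}\Big[\frac\kappa{2\sigma}+\chi(u^2-1)\Big],$$

$$P_mG_m\approx G_m+\frac{\sigma^2}2G_m''+\frac{\varphi(u)}{m^{3/2}}\Big[\frac{\kappa u^2}{2\sigma}+\frac{\mathbb EY^3}{6\sigma^3}(u^2-1)\Big].$$

Where the control is switched off, the term $\kappa u^2/(2\sigma)$ does not arise. There it lies within the error, because $m<m_0$ or $\sqrt m\le|u|^5$. The two brackets are equal, so (3.2) yields

$$|P_mG_m-G_{m+1}|\le Cm^{-13/12}\Lambda_{m+1}.\tag{3.5}$$

*Step 3: induction.* Since $Y$ is bounded, $|F_1-G_1|\le K_1\Lambda_1$ for some $K_1$. By (3.4) and (3.5) we obtain $|F_m-G_m|\le K_m\Lambda_m$, where

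$$K_{m+1}=(1+Cm^{-6/5})K_m+Cm^{-13/12}.$$

This sequence is bounded. Both $\Lambda_n$ and $G_n-\Phi(u_n)$ are $O(n^{-1/2})$, and the lemma follows. $\square$

For $n\ge1$ and $s>0$ we now define

$$z_{n,s}:=\frac{ng-\log s+\frac{\rho^2}2\log n}{\sigma\sqrt n},\qquad \Psi_{n,s}(u):=\Phi\Big(z_{n,s}+\frac u{\sigma\sqrt n}\Big).$$

**Proposition 3.2.** *Uniformly in $x,s>0$, both $\bar Q_n(x,s)$ and $\bar J_n(x,s)$ equal $\Psi_{n,s}(\log x)+O(n^{-1/2})$.*

*Proof.* Let $Y,W$ be as in Section 2. Put $H:=dW$ with $d:=\mathbb E[YW]/\mathbb EW^2$, and $y:=ng+\log(x/s)$. We use the identity

$$1+tZ=(1+fZ)\big(1+(t-f)W\big).\tag{3.6}$$

Lemma 3.1 applies to $(Y,H)$ with $\kappa=\rho^2$. Take $\bar\theta$ so small that $f\pm d\bar\theta\in[0,1]$, start at $\xi_0=y$, and stake the fraction $f+d\,\theta_{n-k-1}(\xi_k)$. By (3.6), $\xi_n=\log(X_n/s)$. This gives the lower bound for $\bar Q_n$.

Lemma 3.1 also applies to $(-Y,H-Y)$, with $\kappa=1-\rho^2$. Start this second chain at $\xi_0=-y-\frac12\log n$ and put

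$$D_k:=\prod_{j=1}^k\frac{1+\theta_{n-j}(\xi_{j-1})(H_j-Y_j)}{1+fZ_j}>0.$$

The variables $W$ and $H-Y$ are centred and uncorrelated. By (3.6), $X_kD_k$ is therefore a martingale under every policy with divisible stakes. Moreover $\xi_n\ge0$ is equivalent to $D_n\ge\sqrt n\,x/s$. Hence

$$\mathbb E\min\{X_n/s,1\}\le\mathbb P(\xi_n<0)+\frac{\mathbb E[X_nD_n]}{x\sqrt n}=\Psi_{n,s}(\log x)+O(n^{-1/2}).\qquad\square$$

## 4. Solution of the Inner Problem with Integer Stakes

We prepare the main estimate with two lemmas. The first says that a reserve of $L$ chips pays for all rounding errors, however long the game lasts, except with probability $r^{L-1}$.

**Lemma 4.1.** *For $L\ge1$ and $y>0$ we have $Q_n(L+y,s)\ge\bar Q_n(y,s)-r^{L-1}$.*

*Proof.* Take a policy with divisible stakes $\bar A_k$ and capital $\bar X_k$, started at $y$. Put

$$S_k:=\sum_{j<k}\big(\lceil\bar A_j\rceil-\bar A_j\big)Z_{j+1}.$$

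By (2.1), $r^{S_k}$ is a non-negative supermartingale. By the maximal inequality, $L+S_k\ge1$ for all $k$ with probability at least $1-r^{L-1}$. Stake $\lceil\bar A_k\rceil$ as long as this inequality holds, and stop betting when it fails. Until then the capital is $\bar X_k+L+S_k\ge\bar X_k+1$, so the stakes are admissible. $\square$

The second lemma concerns the function

$$\psi(v):=\begin{cases}gv/\mu,&v\le0,\\ \log(1+gv/\mu),&v\ge0.\end{cases}$$

It is increasing, concave and continuously differentiable. Since $\psi'\le g/\mu$ and $v\psi'(v)\le1$, we have

$$a\,\psi'(v)\le1+\frac g\mu(a-v)^+,\qquad a\ge0,\ v\in\mathbb R.\tag{4.1}$$

**Lemma 4.2.** *For $v\in\mathbb R$ and $a\ge1$,*
$$\mathbb E\psi(v+aZ)-\psi(v)-g\le\min\{g(a-1),\ Cr^{v-a}\}.$$

*Proof.* By concavity, $\mathbb E\psi(v+aZ)-\psi(v)\le\mu a\psi'(v)$. This gives the first bound. Together with (4.1) it also gives the second one when $a>v$. If $a\le v$, then

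$$\mathbb E\psi(v+aZ)-\psi(v)=\mathbb E\log\Big(1+\frac{a}{v+\mu/g}Z\Big)\le g.\qquad\square$$

Define the *reserve level*

$$L_n:=\frac{\log n}{2\gamma},\qquad\text{so that}\qquad r^{L_n}=n^{-1/2}.$$

The following theorem is the core of the paper. In view of Proposition 3.2, it says that $x$ chips are worth $e^{\psi(x-L_n)}$ units of divisible money with probability $h(x)$, and nothing otherwise.

**Theorem 4.3.** *Uniformly in $x\ge0$ and $s\ge n$, both $Q_n(x,s)$ and $J_n(x,s)$ equal*
$$h(x)\,\Psi_{n,s}\big(\psi(x-L_n)\big)+O(n^{-1/2}).$$

*Proof.* We may assume that $n$ is large. We may also assume $x\ge1$, since otherwise $h(x)=0$ and $J_n\le1/s$. We suppress $s$ and write

$$L=L_n,\quad z=z_{n,s},\quad\Psi=\Psi_{n,s},\quad \alpha:=\Phi(z),\quad\varepsilon:=\frac{\varphi(z)}{\sigma\sqrt n}.$$

The function $\Psi$ has Lipschitz constant $O(n^{-1/2})$, and

$$|\Psi(u)-\alpha-\varepsilon u|\le Cu^2/n.\tag{4.2}$$

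Note that $\sup_v|\Phi(tv)-\Phi(v)|\le C(t-1)$ for $t\ge1$. For integers $0\le k\le n^{1/4}$, Proposition 3.2 thus gives

$$\bar Q_{n-k}(y),\ \bar J_{n-k}(y)=\Psi(\log y-gk)+O(n^{-1/2}).\tag{4.3}$$

Below, $T$ will be the exit time from an interval $[1,M)$ with $M\le2L$ under a persistent policy. By Lemma 2.3,

$$\mathbb ET^2\le C\log^2n,\qquad \mathbb E[T;\,T>n^{1/4}]\le C/n.\tag{4.4}$$

*Step 1: the lower bound for $Q_n$.* If $x\ge L+1$, then $\log(x-L)\ge\psi(x-L)-C$, and the bound follows from Lemma 4.1 and Proposition 3.2.

Let $x<L+1$. Use minimizing stakes in (2.4) until the exit time $T$ from $[1,L+1)$, and put $U:=\{X_T\ge L+1\}$. Then $h(X_{k\wedge T})$ is a martingale, so $\mathbb P(U)\ge h(x)$. By Lemma 2.2 b) the stakes are at most $x_0$. Hence $X_T\le L+C$ on $U$, while $X_T<1\le x$ on $U^c$. Lemma 2.3 gives

$$\mu\,\mathbb ET\le\mathbb P(U)(L+C-x).$$

On $U$, continue with the policy of Lemma 4.1 for $y=1$. By (4.2)–(4.4) and $\psi(v)\le gv/\mu$,

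$$\begin{aligned}Q_n(x)&\ge\alpha\,\mathbb P(U)-\varepsilon g\,\mathbb ET-Cn^{-1/2}\\&\ge\mathbb P(U)\big(\alpha+\varepsilon\psi(x-L)\big)-Cn^{-1/2}\\&\ge h(x)\Psi(\psi(x-L))-Cn^{-1/2}.\end{aligned}$$

*Step 2: reductions for the upper bound.* We have

$$\log y\le\psi(y-L)+C\quad\text{and}\quad R(y)\le C/n\qquad\text{for }y\ge2L.\tag{4.5}$$

So for $x\ge2L$ the upper bound follows from $J_n\le\bar J_n$. Let $1\le x<2L$. If $z\le-\sqrt{\log n}$, then $\alpha\le n^{-1/2}$ and $\varepsilon\le C/n$, so that $J_n(x)\le\bar J_n(x)\le Cn^{-1/2}$. We may therefore assume $z>-\sqrt{\log n}$. With $\omega:=1+z^-\le1+\sqrt{\log n}$, the usual bound on Mills' ratio gives

$$\varepsilon\le C\alpha\,\omega/\sqrt n.\tag{4.6}$$

From now on $T$ is the exit time from $[1,2L)$ and $U:=\{X_T\ge2L\}$. Keeping $L$ fixed, let

$$K_m(y):=\sup_{\pi\text{ persistent}}\mathbb E_y^\pi\big[\bar J_{m-T}(X_T);\ U,\ T\le m\big].$$

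We claim that $J_m\le K_m+2L/s$. This is clear for $m=0$ and for capitals outside $[1,2L)$. For the other capitals it follows by induction from (2.2), where a zero stake is covered by $K_m\le K_{m+1}$.

Since $2L/s\le Cn^{-1/2}$, it now suffices by (4.2)–(4.4) to show that every persistent policy satisfies

$$\alpha\,\mathbb P(U)+\varepsilon\,\mathbb E[\log X_T-gT;\,U]\le h(x)\big(\alpha+\varepsilon\psi(x-L)\big)+Cn^{-1/2}.\tag{4.7}$$

*Step 3: the excess risk of a policy.* Fix a persistent policy and put

$$d_k:=\mathbb E[R(X_{k+1})\mid Z_1,\dots,Z_k]-R(X_k)\ge0,\qquad \Delta:=\mathbb E\sum_{k<T}d_k=\mathbb ER(X_T)-R(x).$$

By (4.5),

$$\mathbb P(U)\le h(x)-\Delta+C/n,\qquad \mathbb P(U^c)\le R(x)+\Delta.\tag{4.8}$$

Call a round $k<T$ *low* if $X_k<x_0$, and *fast* if $X_k\ge x_0$ and $A_k\ge2$. In all other rounds before $T$ the stake is $1$. From a low round, $\lceil x_0\rceil$ consecutive outcomes $-1$ lead to ruin. This observation and Lemma 2.2 b) give

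$$\mathbb E\,\#\{\text{low rounds}\}\le C,\qquad \mathbb E\sum_{k\text{ fast}}r^{X_k-A_k}\le C\Delta.\tag{4.9}$$

*Step 4: the time spent on ruined paths.* For $1\le a\le y<2L$ consider

$$\mathbb E\big[(y+aZ)r^{y+aZ}\big]-yr^y+\mu'r^y.$$

This expression vanishes for $a=1$. It is at most $C$ for $y<x_0$, and at most $CLr^{y-a}$ in all cases. Summing along the process and using (4.9), we get

$$\mu'\,\mathbb E\sum_{k<T}r^{X_k}\le xr^x+C+CL\Delta\le C+CL\Delta.$$

The conditional mean increment of $kR(X_k)$ is $(k+1)d_k+R(X_k)$, and $R(y)\le r^{y-1}$. For $T':=T\wedge\lfloor n^{1/4}\rfloor$ it follows that $\mathbb E[T'R(X_{T'})]\le C+Cn^{1/4}\Delta$. Since $R(X_T)=1$ on $U^c$, (4.4) yields

$$\mathbb E[T;\,U^c]\le C+Cn^{1/4}\Delta.\tag{4.10}$$

*Step 5: the growth on surviving paths.* Let $\ell\le L$. Apply Lemma 4.2 with $v=X_k-\ell$, using its second bound in fast rounds and its first bound otherwise. By (4.9),

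$$\mathbb E[\psi(X_T-\ell)-gT]\le\psi(x-\ell)+C+Cr^{-\ell}\Delta.$$

On $U$ we have $\log X_T\le\psi(X_T-\ell)+C$ by (4.5). On $U^c$ we have $\psi(X_T-\ell)\ge\psi(x-\ell)-gx/\mu$. Further, $x\,\mathbb P(U^c)\le C+2L\Delta$ by (4.8). Subtracting the contribution of $U^c$ and using (4.10), we obtain

$$\mathbb E[\log X_T-gT;\,U]\le\mathbb P(U)\,\psi(x-\ell)+C+C(r^{-\ell}+n^{1/4})\Delta.\tag{4.11}$$

The constants do not depend on $\ell$.

*Step 6: excess risk does not pay.* Put $\alpha':=\alpha+\varepsilon\psi(x-L)$. Since $|\psi(x-L)|\le CL$, (4.6) gives $\alpha/2\le\alpha'\le2$ for large $n$. Also $\psi(x-\ell)\le\psi(x-L)+C(L-\ell)$. By (4.8) and (4.11), the left side of (4.7) is therefore at most

$$h(x)\alpha'-\Delta\Big(\frac\alpha2-C\varepsilon\big(r^{-\ell}+n^{1/4}\big)\Big)+C\varepsilon(1+L-\ell)+\frac Cn.$$

Choose $\ell$ by $r^{-\ell}=\delta\sqrt n/\omega$, with a small constant $\delta\in(0,1)$. By (4.6), the bracket multiplying $\Delta$ is then non-negative for large $n$. Finally $L-\ell=\gamma^{-1}\log(\omega/\delta)$, and $\varphi(z)\log(1+z^-)$ is bounded. Hence $\varepsilon(1+L-\ell)\le Cn^{-1/2}$, which proves (4.7). $\square$

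## 5. Solution of the Average-Value-at-Risk Problem

We now fix $x\ge1$ and $\tau\in(0,1)$. Constants may depend on them as well as on the law of $Z$. Put

$$\lambda:=\frac g{\gamma\mu}.$$

**Theorem 5.1.**

a) *If $\tau\ge h(x)$, then $x\le V_N(x,\tau)\le C$ for all $N$. If in addition $Z$ and $x$ are integer-valued, then $V_N(x,\tau)=x$, so never betting is optimal for every horizon.*

b) *If $\tau<h(x)$, then as $N\to\infty$*
$$\log V_N(x,\tau)=Ng-\sigma\sqrt N\,\Phi^{-1}\Big(\frac\tau{h(x)}\Big)-\frac{1-\rho^2+\lambda}2\log N+O(1).$$
*Moreover, for all $N\geq1$,*
$$c\,N^{-\lambda/2}\le\frac{V_N(x,\tau)}{\bar V_N\big(x,\tau/h(x)\big)}\le C\,N^{-\lambda/2}.$$

*Proof.* a) Never betting gives $V_N\ge x$. For $y\ge0$ we have

$$\min\{y,s\}\le s\,h(y)+yR(y)\le s\,h(y)+C.$$

Since $h(X_k)$ is a supermartingale, $sJ_N(x,s)\le s\,h(x)+C\le s\tau+C$. By (2.3), $V_N$ is bounded.

In the integer case we must show $sJ_N(x,s)\le\tau s+(1-\tau)x$. This is trivial for $s\le x$. For $s>x$ the right side increases in $\tau$, so we may take $\tau=1-r^x$. Concavity gives $\min\{y/s,1\}\le(1-r^y)/(1-r^s)$, and hence $J_N(x,s)\le(1-r^x)/(1-r^s)$. The claim reduces to

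$$\frac s{r^{-s}-1}\le\frac x{r^{-x}-1},$$

which holds because $t/(e^{\gamma t}-1)$ decreases in $t$.

b) Let $\zeta:=\Phi^{-1}(\tau/h(x))$ and

$$s_N:=N^{(\rho^2-\lambda)/2}\exp\big(Ng-\sigma\zeta\sqrt N\big).$$

For large $N$ we have $\psi(x-L_N)=gx/\mu-\frac\lambda2\log N$. Write $s=s_Ne^v$. Theorem 4.3 gives, uniformly for $s\ge N$,

$$J_N(x,s)=h(x)\,\Phi\Big(\zeta-\frac v{\sigma\sqrt N}\Big)+O(N^{-1/2}).\tag{5.1}$$

In particular,

$$J_N(x,s)-\tau\le C(1+v^-)/\sqrt N.\tag{5.2}$$

Since $\varphi(\zeta)>0$, (5.1) also provides a constant $v_0>0$ such that, for large $N$,

$$J_N(x,s_Ne^{-v_0})\ge\tau+N^{-1/2},\qquad J_N(x,s_Ne^{v_0})<\tau.$$

The first inequality shows that the maximum in (2.3) is at least $c\,s_N/\sqrt N$. Thresholds $s<N$ contribute at most $N$, and thresholds with $v\ge v_0$ contribute negative amounts. By (5.2), the others contribute at most $Ce^v(1+v^-)s_N/\sqrt N$. Consequently, for large $N$ and every maximizer $s^*$,

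$$\log V_N=\log\big(s_N/\sqrt N\big)+O(1),\qquad \log s^*=\log s_N+O(1).\tag{5.3}$$

This is the expansion. The same argument, with Proposition 3.2 in place of Theorem 4.3, gives the expansion of $\bar V_N$ with $h(x)$ replaced by $1$ and $\lambda$ by $0$. The comparison follows. $\square$

**Remark 5.2.** In case b) the proofs exhibit a policy which attains $V_N$ up to a constant factor. The gambler minimizes her ruin probability until she owns at least $L_N+1$. She then sets $L_N$ aside, runs the perturbed Kelly policy of Proposition 3.2 on one unit, and rounds every stake up. Investing a fraction of the surplus above a floor is familiar from portfolio insurance, see Black & Perold (1992). Here no floor is imposed, and its height is determined by the criterion.

The next theorem concerns policies which are exactly optimal. They respect the same reserve, and their outcome is essentially all or nothing.

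**Theorem 5.3.** *Let $\tau<h(x)$. There are constants $c,C>0$ such that, for large $N$, every $AVaR_\tau$-optimal policy has the following properties.*

a) *In every round $k\le\sqrt N$ with $X_k\ge x_0$, either $A_k\le1$ or $X_k-A_k\ge L_N-C$. If $Z$ and $x$ are integer-valued, the condition $X_k\ge x_0$ can be dropped.*

b) $\mathbb P\big(X_N\ge c\sqrt N\,V_N\big)\ge\tau-C/\sqrt N$.

c) $1-\tau-C(\log N)/\sqrt N\le\mathbb P(X_N<1)<1-\tau$.

*Proof.* The policy attains $J_N(x,s^*)$ for some $s^*$ as in (5.3). Every history of outcomes has positive probability, so the policy uses a maximizer of (2.2) in every round.

a) Let $y=X_k$, $a=A_k\ge2$ and $n=N-k-1$. Put

$$F(t):=\Psi_{n,s^*}\big(\psi(t-L_n)\big),\qquad u:=L_n-y+a.$$

By (5.3) and $k\le\sqrt N$ we have $z_{n,s^*}\ge\zeta-g/\sigma-o(1)$. Thus $F(y)\ge F(0)\ge c$. By concavity and (4.1),

$$F(y+ab)-F(y)\le C(1+u^+)/\sqrt n.$$

The stake $a$ is at least as good as the stake $0$. Theorem 4.3 therefore gives

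$$F(y+ab)\,\mathbb Eh(y+aZ)\ge h(y)F(y)-C/\sqrt n.$$

Together with Lemma 2.2 b), these inequalities imply $r^{y-a}\le C(1+u^+)/\sqrt n$. This reads $e^{\gamma u}\le C(1+u^+)$, so $u\le C$. Since $L_N-L_n$ is bounded, the claim follows.

b) For all $y\ge0$,

$$1_{\{y\ge s^*/2\}}\ge2\min\{y/s^*,1\}-\min\{2y/s^*,1\}.$$

Using $J_N(x,s^*)\ge\tau$ and (5.2), we obtain

$$\mathbb P(X_N\ge s^*/2)\ge2J_N(x,s^*)-J_N(x,s^*/2)\ge\tau-C/\sqrt N.$$

By (5.3), $s^*/2\ge c\sqrt N\,V_N$.

c) If $\mathbb P(X_N<1)\ge1-\tau$, the mean of the worst fraction $1-\tau$ of $X_N$ is at most $1$. This is impossible for large $N$, which proves the upper bound.

For the lower bound we first consider the problem of maximizing the mean. Let $M_j(y)$ be the largest expected capital after $j$ rounds from $y\ge1$. Always staking $\lfloor X_k\rfloor$ gives the first inequality in

$$(y-1)(1+\mu)^j\le M_j(y)\le y(1+\mu)^j,$$

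and the second is clear. An optimal first stake $a$ thus satisfies $y+\mu a\ge(y-1)(1+\mu)$, that is, $y-a\le1+1/\mu$.

Moreover $M_j(y)>M_{j-1}(y)$. Indeed, optimal play for $j-1$ rounds avoids ruin with positive probability, and one more chip can then be staked. Hence $a\ge1$. So $\lfloor1/\mu\rfloor+2$ consecutive outcomes $-1$ ruin any policy which maximizes the mean. Such a policy survives $m$ rounds with probability at most $Ce^{-cm}$, whatever its initial capital.

Now take $m=\lceil K\log N\rceil$ with a constant $K$ so large that $Ce^{-cm}\le N^{-1/2}$. Put $s':=s^*(1+b)^{-m}$. By (5.2),

$$\mathbb P(X_{N-m}\ge s')\le J_N(x,s')\le\tau+C(\log N)/\sqrt N.$$

If $X_{N-m}<s'$, the threshold $s^*$ can no longer be reached. The inner criterion is then linear, so the policy maximizes the mean over the last $m$ rounds. It is ruined with conditional probability at least $1-N^{-1/2}$. $\square$

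## 6. Example

In red-and-black, $Z=1$ with probability $p\in(1/2,1)$ and $Z=-1$ otherwise. Here $f=\mu=2p-1$, $r=(1-p)/p$ and $\rho^2=1$. For integer $x$ we have $h(x)=1-r^x$, and

$$\lambda=\frac{\log2+p\log p+(1-p)\log(1-p)}{(2p-1)\log\frac p{1-p}}.$$

With divisible stakes the expansion of this game has no logarithmic term, so that term is due entirely to the integer restriction. Its coefficient does not vanish as the game becomes fair, since $\lambda\to1/4$ for $p\downarrow1/2$.

Bäuerle & Ott (2011) take $p=0.8$ and $x=5$. Then $r=1/4$ and $h(5)=1023/1024$. To four decimals, $g=0.1927$, $\sigma=0.5545$ and $\lambda=0.2317$.

For $\tau\ge1023/1024$, never betting is optimal for every horizon. For each smaller $\tau$,

$$\log V_N=Ng-\sigma\sqrt N\,\Phi^{-1}\Big(\frac{1024\,\tau}{1023}\Big)-\frac\lambda2\log N+O(1).$$

The reserve level is $L_N=\log_{16}N$. For long horizons an optimal first stake is at most one chip, whereas the Kelly rule would stake three.

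For $N=5$ and $\tau=0.975$, Bäuerle & Ott find that never betting is optimal. By Theorem 5.1 this is an effect of the short horizon, since the value at that level grows exponentially in $N$. Theorem 5.3 gives a precise long-horizon form of their observation on ruin. At every fixed level $\tau<1023/1024$, the ruin probability of an optimal gambler converges to $1-\tau$.
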